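# Slow Followers Learn Mixtures: What the BiSPS Step Sizes Converge To

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating algorithms for bi-level optimization (BO) are normally analyzed with a lower level that moves at least as fast as the upper level. The BiSPS step sizes of Fan, Choné-Ducasse, Schmidt and Thrampoulidis have the opposite order: $1/\sqrt k$ at the upper level and $1/k$ at the lower level. We ask what they compute in $K$ iterations with $T$ lower-level steps each. Up to logarithms, the answer changes at $T=\sqrt K$. Above this threshold they find stationary points of the bi-level problem. Below it they solve its *mixed relaxation*, in which the upper level chooses a probability distribution. We prove global convergence to the mixed optimum for the identity-Hessian hypergradient, which is exact for compositional problems, under a landscape condition that holds in least-squares data distillation. There, one moving synthetic example trains the model to the optimum of the full data set, which no fixed example can do. The excess validation loss is $\tilde\Theta(T/\sqrt K)$, so it grows with the number of lower-level steps. We also give an instance on which the computed hypergradient vanishes and the validation loss falls below the bi-level optimum, while the true hypergradient stays bounded away from zero on average.

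## 1 Introduction

In data distillation, data cleaning and much of hyperparameter optimization, the upper-level variable affects the validation loss only through the trained model. These tasks are bi-level problems of the form

$$\min_{x\in X}F(x)=f(y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\arg\min_y g(x,y).\tag{1}$$

We call $x$ the leader and $y$ the follower. The standard gradient-based method starts iteration $k$ from $y^{k,0}=y^k$, takes $T$ stochastic gradient steps on $g$, and then takes one stochastic hypergradient step:

$$y^{k,t+1}=y^{k,t}-\beta_kh_g(x^k,y^{k,t};\psi_{k,t}),\qquad y^{k+1}=y^{k,T},\qquad x^{k+1}=\Pi\big(x^k-\alpha_kh_f(x^k,y^{k+1};\phi_k)\big).\tag{2}$$

Here $\Pi$ projects onto $X$, and $h_f$ estimates

$$\bar\nabla f(x,y)=-\nabla^2_{xy}g(x,y)\,[\nabla^2_{yy}g(x,y)]^{-1}\nabla f(y).\tag{3}$$

The inverse Hessian is often replaced by the identity [2, 3]. Fan et al. [1] use both versions for data distillation.

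Their algorithm BiSPS sets both learning rates by clipping Polyak ratios. The lower-level ratio is capped at $b/(k+1)$. For $L_g$-smooth samples it is at least $1/(2pL_g)$, where $p$ is the Polyak constant, so the cap is eventually active. The upper-level ratio $(f(y;\phi)-l^*)/(p\|h_f\|^2)$ is clipped to $[a'/\sqrt{k+1},\,a/\sqrt{k+1}]$. It too is bounded below if $h_f$ is bounded and $l^*$ lies a fixed margin below the sampled losses. From an iteration $k_0$ that does not depend on $T$, the algorithm then uses

$$\alpha_k=\frac a{\sqrt{k+1}},\qquad\beta_k=\frac b{k+1}.\tag{4}$$

The relative speed $T\beta_k/\alpha_k$ of the follower is of order $T/\sqrt k$, which tends to zero. Theorem 3 of [1] compensates with a condition on $T$ that amounts to $T=\Omega(K)$, although the last step of its proof takes $T$ independent of $K$. In practice $T$ is small.

This leads to the question: **What does alternating SGD solve when the follower is slower than the leader?** One might expect it simply to fail. We show that it can converge globally to the solution of another problem, whose optimal value may be strictly smaller than $\min F$.

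### 1.1 Related Work

**Time Scales in Bi-level Optimization.** The analyses of (2) in [4, 5], and of its compositional special case in [6], keep $y^k$ close to $y^*(x^k)$. For gradient descent-ascent, an unfavorable step-size ratio is known to prevent convergence [7, 8]. Ivanova and Ablin [9] study the fast-leader limit of a data-reweighting flow and find that it produces sparse weights.

The closest observation is due to Vicol et al. [10]. Their experiments show that a warm-started model can fit a data set from very few moving synthetic points, and they attribute this to the model fitting the whole trajectory. We prove that this happens, even with a strongly convex lower level. We also determine the rate and the number of lower-level steps at which the effect disappears.

**Self-Interacting Dynamics.** If the leader responded by exact global optimization, our dynamics would resemble iterative machine teaching [11]. For compositional problems it would be the Frank–Wolfe method, or herding [12, 13]. Our leader takes only one noisy gradient step.

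A noisy particle driven by its own running average is a self-interacting diffusion [14]. The nearest quantitative result is that of Du et al. [15]. For compositional problems at a fixed temperature, they show that the stationary law approximates an entropically regularized mixed optimum. They assume a log-Sobolev inequality where we assume a landscape condition, and the contraction rate they prove is exponentially small in the time-scale separation. Under (4) the temperature vanishes polynomially. We obtain polynomial rates to the unregularized optimum, with a matching lower bound for distillation.

**Escaping Saddle Points.** We use the idea of coupling two trajectories near a saddle, due to Jin et al. [16] and adapted to stochastic gradients by Fang et al. [17]. Here the landscape moves in response to the iterate, so the two followers must be coupled as well.

## 2 Summary of Contributions

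**The Mixed Problem.** For a probability measure $\pi$ on $X$, define

$$y^*(\pi)=\arg\min_y\int g(x,y)\,\pi(dx),\qquad F_{\rm mix}=\inf_\pi f(y^*(\pi))\le\inf_XF.\tag{5}$$

We show that a slow follower drives the validation loss $f(y^K)$ to $F_{\rm mix}$ (Theorem 3). For strongly convex $f$, the empirical distribution of the leader's iterates solves (5). Two classes of problems serve as examples.

- *Compositional problems:* $g(x,y)=\frac12\|y-\Phi(x)\|^2$ and $f$ is convex. Then (5) minimizes $f$ over the convex hull of $\Phi(X)$.
- *Distillation problems:* $f(y)=\int g(x,y)\,\pi_0(dx)$ for a data distribution $\pi_0$ on $X$. Then $F_{\rm mix}=\min f$ is the loss of training on all the data.

**A Transition at $T=\sqrt K$.** For least-squares distillation we prove that the average of $\mathbb Ef(y^k)-F_{\rm mix}$ over $K\le k<2K$ is $\tilde\Theta(T/\sqrt K)$, uniformly in $1\le T\le\sqrt K$ (Theorem 4). Once $T\ge C\sqrt K$, the method with hypergradient (3) returns to problem (1) (Theorem 1). Corollary 1 shows that this many lower-level steps are necessary for BiSPS, up to logarithms, under the regularity assumptions of [1].

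**Proof Approach.** The central object is

$$G(x,y)=\langle\nabla f(y),\nabla_yg(x,y)\rangle .$$

It is the rate at which training on $x$ lowers the validation loss. Also, $-\nabla_xG$ is exactly the identity-Hessian hypergradient. The leader therefore climbs $G(\cdot,y)$, while the follower keeps deforming this landscape and turning its maxima into saddles. We show that the leader nevertheless spends most of its time near second-order stationary points (Theorem 2). The estimate needs no eigengap, and it improves as $\nabla f(y)$ shrinks. This improvement is what makes the final rate tight.

## 3 Convergence Results

The set $X$ is either $\mathbb R^d$ or a compact smooth submanifold of $\mathbb R^d$ without boundary. Let $U$ be a tube of fixed radius around $X$ on which $\Pi$ is smooth with bounded derivatives. Let $P_x$ be the orthogonal projector onto the tangent space at $x$. The gradient $\nabla F$ is taken along $X$.

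All samples are independent. The step sizes are given by (4) for $k\ge k_0$. Earlier steps are arbitrary, provided the iterates stay in the set $X\times Y$ below. The positive constants $c,C$ may change from line to line. They depend on the problem and on $a,b,k_0$, **but never on $T$, $k$ or $K$**.

**Assumption 1.** Each $g(x,\cdot)$, $x\in X$, is $\mu$-strongly convex. There are $\bar\beta>0$ and a compact convex set $Y$ that is preserved by $y\mapsto y-\beta h_g(x,y;\psi)$ for all $x\in X$, all $\psi$ and $0\le\beta\le\bar\beta$. The gradient of $f$ is Lipschitz on $Y$. The function $g$ and its derivatives up to order four are bounded on $U\times Y$. The estimates $h_f,h_g$ are bounded and Lipschitz on $X\times Y$, uniformly in the sample, and $\mathbb Eh_g=\nabla_yg$.

The averaged step $y\mapsto y-\bar\beta\int\nabla_yg(x,y)\,\pi(dx)$ also preserves $Y$. By Brouwer's theorem, $y^*(\pi)\in Y$ for every $\pi$.

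### 3.1 Fast follower

We first record the conventional regime. The proof adapts that of Chen et al. [5] to the schedule (4).

**Theorem 1.** *Suppose Assumption 1 holds and $\mathbb Eh_f=\bar\nabla f$. There is $C$ such that, for $K\ge2$ and $T\ge C\sqrt K$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla F(x^k)\|^2+\|y^k-y^*(x^k)\|^2\Big]\le\frac{C\log K}{\sqrt K}.$$

In particular, the average validation loss in this regime is at least $\inf F-o(1)$.

### 3.2 Slow follower

**Assumption 2.** We have $\mathbb Eh_f=-\nabla_xG$. There is $\sigma>0$ with $\operatorname{Var}\langle u,h_f(x,y;\phi)\rangle\ge\sigma^2$ for all $(x,y)\in X\times Y$ and all unit tangent vectors $u$ at $x$.

For compositional problems, $-\nabla_xG$ is the exact hypergradient (3). The noise may be discrete.

Let $V=P_x\nabla_xG$. Let $S$ be the Riemannian Hessian of $G(\cdot,y)$ on $X$, extended by zero on the normal space. Define

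$$\lambda=\max\{0,\lambda_{\max}(S)\},\qquad s=\|V\|+\lambda,\qquad\nu=\|\nabla f(y)\|,\qquad q=s^4/\nu^2,$$

with $q=0$ when $\nu=0$. Thus $s$ measures the violation of the second-order conditions for maximizing $G(\cdot,y)$. We also write

$$z_k=(x^k,y^{k+1}),\qquad\epsilon_k=\frac{T\log^4k}{\sqrt k}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for all integers $k\ge3$ and $k/T\le n\le k$,*

$$\frac1n\sum_{j=k}^{k+n-1}\mathbb E\|V(z_j)\|^2\le\frac{CT}{\sqrt k},\qquad\frac1n\sum_{j=k}^{k+n-1}\mathbb E\,q(z_j)\le C\epsilon_k .$$

To turn this into global convergence, let $G^*(y)=\sup_{x\in X}G(x,y)$.

**Assumption 3.** There are $c_0,C_0>0$ such that, on $X\times Y$,

$$\text{(a)}\quad G^*(y)\ge c_0\big(f(y)-F_{\rm mix}\big)\ge0,\qquad\qquad\text{(b)}\quad G^*(y)-G(x,y)\le C_0\,s(x,y).$$

**Remark 1.** Part (a) is automatic in both classes of Section 2. For compositional problems, take $Y$ to be the closed convex hull of $\Phi(X)$. Then $G^*(y)=\max_{y'\in Y}\langle\nabla f(y),y-y'\rangle$, and convexity gives $c_0=1$. For distillation problems,

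$$G^*(y)\ge\int G(x,y)\,\pi_0(dx)=\nu^2\ge2\mu\big(f(y)-F_{\rm mix}\big),$$

so $c_0=2\mu$.

Part (b) excludes spurious local maxima of $G(\cdot,y)$, and we verify it in Section 4. Some condition of this kind is needed. For a compositional problem with linear $f$, the leader runs plain SGD on $F$, and $F_{\rm mix}=\inf F$.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\omega=\min\{1/4,c_0b\}$. For all $T\ge1$ and $K\ge3$,*

$$0\le\mathbb Ef(y^K)-F_{\rm mix}\le C\epsilon_K^{\,\omega}.$$

*Suppose also that $f$ is strongly convex on $Y$, with minimizer $y_{\rm mix}$ there. Then the empirical distribution $\pi_K$ of $x^K,\dots,x^{2K-1}$ satisfies*

$$\mathbb E\|y^*(\pi_K)-y_{\rm mix}\|\le C\epsilon_K^{\,\omega/2}.$$

Convergence holds for all $a,b>0$. For distillation we can identify the exact order.

**Theorem 4.** *Consider a distillation problem that satisfies Assumptions 1–3, with $b\ge1/(2\mu)$. Suppose that $\inf F>F_{\rm mix}$ and that, for some $c_1>0$,*

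$$G^*(y)\ge c_1\|\nabla f(y)\|\qquad\text{for all }y\in Y.\tag{6}$$

*Then, for all sufficiently large $K$ and all $1\le T\le\sqrt K$,*

$$\frac{c\,T}{\sqrt K}\;\le\;\frac1K\sum_{k=K}^{2K-1}\mathbb Ef(y^k)-F_{\rm mix}\;\le\;\frac{C\,T\log^4K}{\sqrt K}.$$

**Remark 2.** The lower bound holds on every such instance. Its cause is that the leader's drift is proportional to the follower's error. The follower must therefore move some distance toward $y^*(x^k)$ before the leader moves on, and more lower-level steps carry it further.

## 4 Data Distillation Examples and a Counterexample

**Losses quadratic in the data.** Consider a distillation problem on the unit sphere $X$ of $\mathbb R^d$, $d\ge2$, in which $\nabla_yg$ is affine in $xx^\top$. Then $G(x,y)=x^\top Ax+\text{const}$, where the symmetric matrix $A$ and the constant depend on $y$.

Put $\bar A=A-(x^\top Ax)I$, so that $V=2\bar Ax$ and $S=2P_x\bar AP_x$. Write a unit top eigenvector of $A$ as $tx+u$ with $u\perp x$. Since $t^2+\|u\|^2=1$,

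$$G^*-G=2t\,u^\top\bar Ax+u^\top\bar Au\le\tfrac12\|V\|+\tfrac12\lambda .$$

This is Assumption 3(b). Next let $\Sigma=\int xx^\top\pi_0(dx)$. Since $\int G\,d\pi_0=\nu^2\ge0$,

$$G^*\ge\langle\lambda_{\max}(A)I-A,\Sigma\rangle\ge\lambda_{\min}(\Sigma)\big(\lambda_{\max}(A)-\lambda_{\min}(A)\big).\tag{7}$$

In the examples below, $h_g=\nabla_yg$.

**Second-moment distillation.** Let $g(x,y)=\frac12\|y-xx^\top\|_F^2$, and let $Y$ be the set of positive semidefinite matrices of trace one. For a data point $\phi\sim\pi_0$, the estimate $h_f=2(y-\phi\phi^\top)x$ is unbiased for the exact hypergradient.

Suppose no nonzero quadratic form vanishes on the support of $\pi_0$. This holds for $d(d+1)/2$ generic points, and it implies $\Sigma\succ0$. It also implies that $(u^\top\phi)(x^\top\phi)$ is not almost surely constant for any orthonormal $u,x$. Assumption 2 follows by compactness.

The matrix $A=\Sigma-y=-\nabla f(y)$ is traceless, so (7) gives (6). Every $y^*(x)=xx^\top$ has rank one while $y_{\rm mix}=\Sigma$, so $\min F>F_{\rm mix}$. Thus Theorems 1–4 describe one and the same algorithm on this problem.

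**Ridge-regression distillation.** Let the unit vector $x=(v,w)$ consist of an input and a vector label, and let

$$g(x,y)=\tfrac12\|yv-w\|^2+\tfrac\mu2\|y\|_F^2 .$$

Any centered Frobenius ball of radius at least $1/(2\mu)$ serves as $Y$, with $\bar\beta=1/(1+\mu)$. Use the identity-Hessian hypergradient of a sampled data point. To ensure Assumption 2, add an independent uniform vector from $\{\pm\sigma\}^d$, for any $\sigma>0$.

Here $x^\top Ax=(yv-w)^\top\nabla f(y)\,v$. If $(v,w)$ is a top singular pair of $\nabla f(y)$, the values of this form at $(v,\pm w)/\sqrt2$ differ by $\|\nabla f(y)\|_{\rm op}$. So (7) gives (6) whenever $\Sigma\succ0$.

A fixed example yields $y^*(x)=wv^\top/(\mu+\|v\|^2)$, which has rank at most one. Theorem 4 therefore applies if $\Sigma\succ0$ and the full-data solution has rank at least two.

**Misleading diagnostics.** The last example uses BiSPS itself, with no projection and with the exact hypergradient.

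**Corollary 1.** *There is a problem with $x\in\mathbb R$ and $y\in\mathbb R^2$ that has a noiseless lower level, satisfies Assumptions 3–5 of [1], and has the following property. Run BiSPS from $\|y^0\|\le1$ with any $p\ge\frac12$, $0<a'\le a$ and $b>0$, and with any constant $l^*<\inf_{y,\phi}f(y;\phi)$. If $T=o(\sqrt K/\log^4K)$, then as $K\to\infty$,*

$$\lim\mathbb Ef(y^K)<\min F,\qquad\frac1K\sum_{k<K}\mathbb E|\bar\nabla f(z_k)|^2\to0,\qquad\liminf\frac1K\sum_{k<K}\mathbb E|F'(x^k)|^2\ge\frac1{100}.$$

Hence the conclusion of Theorem 3 of [1] fails for constant $T$. Neither the validation loss nor the computed hypergradient reveals the failure.

## 5 Conclusion

The ratio of the two learning rates selects which problem is solved. Under the BiSPS schedule, the change from the mixed relaxation to the bi-level problem occurs at $T=\tilde\Theta(\sqrt K)$. Below this threshold the useful output is the leader's trajectory, and the warm-started validation loss need not reflect $F(x^k)$.

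Our slow-follower results cover the exact hypergradient only when it agrees with the identity-Hessian one. For a general lower-level Hessian, the leader's vector field need not be a gradient, and its long-run behavior remains open. We also do not know whether the exponent in Theorem 3 or the logarithms in Theorem 4 are optimal.

## A Proofs of Theorems

Let $\mathcal F_j$ be the history up to and including $z_j$. We increase $k_0$ if needed, so that both step sizes are small from then on.

### A.1 Useful Lemmas

Lemma 1 collects the Taylor estimates used throughout.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) $G$ is Lipschitz on $X\times Y$, $\nu$ is bounded, and $|G|+s\le C\nu$.*

*(ii) For small $\alpha_j$,*

$$x^{j+1}=x^j+\alpha_jV(z_j)+\alpha_j\xi_j+\alpha_j^2R_j,\qquad\mathbb E[\xi_j\mid\mathcal F_j]=0.$$

*Both $\xi_j$ and $R_j$ are bounded Lipschitz functions of $z_j$, uniformly in $\phi_j$.*

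*(iii) Let $\bar z=(\bar x,\bar y)\in X\times Y$, let $x,x'\in X$ lie within a small distance $\varrho$ of $\bar x$, and let $y,y'\in Y$. Then*

$$\|V(x,y)-V(x',y')-S(\bar z)(x-x')\|\le C\big(\nu(\bar y)\varrho+\|V(\bar z)\|+\|y-\bar y\|\big)\|x-x'\|+C\|y-y'\|.$$

*(iv) If $\Psi$ has a Lipschitz gradient on $Y$ and $k\ge k_0$, then*

$$\mathbb E\Psi(y^{k+1})\le\mathbb E\Psi(y^k)-T\beta_k\,\mathbb E\langle\nabla\Psi(y^{k+1}),\nabla_yg(z_k)\rangle+C(T\beta_k)^2 .$$

*Proof.* Let $\tilde G(x,y)=G(\Pi(x),y)$. On $X$ we have $D\Pi(x)=P_x$, $V=\nabla_x\tilde G$ and $S=P_x\nabla^2_{xx}\tilde G\,P_x$. The $x$-derivatives of $\tilde G$ up to order three are bounded by $C\nu$, and those up to order two are Lipschitz in $y$. This gives (i).

For (ii), expand $\Pi$ at $x^j$ and take

$$\xi_j=-P_{x^j}(h_f-\mathbb E_\phi h_f),\qquad R_j=\int_0^1(1-t)\,D^2\Pi(x^j-t\alpha_jh_f)[h_f,h_f]\,dt .$$

For (iii), replacing $y'$ by $y$ costs $C\|y-y'\|$. Put $H=\nabla^2_{xx}\tilde G(\bar z)$ and $P=P_{\bar x}$. The derivative bounds give

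$$\|V(x,y)-V(x',y)-H(x-x')\|\le C\big(\nu(\bar y)\varrho+\|y-\bar y\|\big)\|x-x'\|.$$

Since $x-x'=\Pi(x)-\Pi(x')$, we have $\|(I-P)(x-x')\|\le C\varrho\|x-x'\|$. As $\|H\|\le C\nu(\bar y)$, we may replace $H$ by $HP$. Differentiating the identity $(I-P_x)V(x,\bar y)=0$ along $X$ shows that $\|(I-P)HP\|\le C\|V(\bar z)\|$. So we may replace $HP$ by $PHP=S(\bar z)$.

For (iv), expand $\Psi$ at $y^k$ and use $\mathbb Eh_g=\nabla_yg$. All inner iterates, including $y^{k+1}$, lie within $CT\beta_k$ of $y^k$. Changing the evaluation points to $y^{k+1}$ therefore costs $C(T\beta_k)^2$. ∎

Lemmas 2 and 3 apply to any deterministic step sizes, including constant ones, that satisfy

$$0<\alpha\le r\le r_0,\qquad n\ge\frac1{\alpha r},\qquad\alpha\le\alpha_j\le2\alpha\ \text{ and }\ T\beta_j\le r\alpha\quad(k\le j\le k+2n).\tag{8}$$

Here $r_0$ is a small constant that depends only on the problem. For $k\le i<k+n$, put

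$$\ell=2\log\frac1\alpha,\qquad D_i=\frac{\lambda(z_i)^2}{\ell^2\,\nu(y^{i+1})},\qquad M_i=\max_{1\le N\le n}\frac1N\sum_{j=i}^{i+N-1}\|V(z_j)\|,$$

with $D_i=0$ if $\lambda(z_i)=0$. Lemma 2 says that positive curvature forces large gradients soon afterwards.

**Lemma 2.** *Under Assumptions 1 and 2 and condition (8), $D_i\le C\big(\sqrt r+\mathbb E[M_i\mid\mathcal F_i]\big)$.*

*Proof.* Condition on $\mathcal F_i$, and write $S,\lambda,\nu,D$ for the values at $z_i$. Let $\eta<1/3$ be a small positive constant, fixed below. Since $M_i\ge\|V(z_i)\|$, the claim is immediate unless

$$\max\{\sqrt r,\|V(z_i)\|\}\le\eta D.$$

Assume this inequality. Put $\tau=\ell/\lambda$, so that $D=1/(\nu\tau^2)$. For small $r_0$, Lemma 1(i) gives $\tau\ge1$ and $\nu\tau\ge1$. Hence $D\le1/\tau$, and

$$\|V(z_i)\|\le\eta/\tau,\qquad\alpha\le r\le\eta^2/\tau^2.\tag{9}$$

Set

$$N=\lceil\tau/\alpha\rceil+1,\qquad\varrho=\frac\eta{\nu\tau}=\eta D\tau\le\eta .$$

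Then $N\alpha\le3\tau$, and (8) and (9) give $N\le n$. Let $B$ be the event that $\|x^j-x^i\|\le\varrho$ for all $i\le j\le i+N$. We first bound $\mathbb P(B)$ away from one.

*Step 1: coupling.* Run a second copy $(\tilde x,\tilde y)$ from $z_i$. It uses an independent copy of $\phi_i$ and shares all other samples. Let $\tilde B$ be its version of $B$. Given the shared samples, the two runs are independent and identically distributed. Jensen's inequality gives $\mathbb P(B)^2\le\mathbb P(B\cap\tilde B)$.

Let $u$ be a unit tangent vector with $Su=\lambda u$. For $j>i$, define

$$\Gamma_j=\prod_{l=i+1}^{j-1}(1+\alpha_l\lambda),\qquad\delta_j=\frac{x^j-\tilde x^j}{\alpha\Gamma_j}.$$

The variable $\langle u,\xi_i-\tilde\xi_i\rangle$ is bounded and has second moment at least $2\sigma^2$. Its absolute value is therefore at least $\sigma$ with probability at least some constant $p_0>0$. By Lemma 1(ii), for small $r_0$,

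$$\|\delta_{i+1}\|\le C,\qquad\mathbb P\big(|\langle u,\delta_{i+1}\rangle|\ge\sigma/2\big)\ge p_0.\tag{10}$$

*Step 2: separation.* Let $L\ge1$. The constants $C$ in this step do not depend on $L$ or $\eta$. Let $\vartheta$ be the first $j>i$ at which $j=i+N$, or $\|\delta_j\|>L$, or one of the leaders is farther than $\varrho$ from $x^i$.

Fix $i<j<\vartheta$. Up to time $j$ the leaders differ by at most $L\alpha\Gamma_j$. The lower-level step sizes of iterations $i+1,\dots,j$ sum to at most $Nr\alpha\le3r\tau\le1$. Boundedness of $h_g$, and Grönwall's inequality for the two followers, give

$$\|y^{j+1}-y^{i+1}\|\le Cr\tau,\qquad\|y^{j+1}-\tilde y^{j+1}\|\le Cr\tau\cdot L\alpha\Gamma_j .$$

Each of $\nu\varrho$, $\|V(z_i)\|$, $r\tau$ and $\alpha$ is at most $\eta/\tau$. Subtracting the two updates and applying Lemma 1(ii) and (iii) yields

$$\delta_{j+1}=Q_j\delta_j+\zeta_j+e_j,\qquad Q_j=\frac{I+\alpha_jS}{1+\alpha_j\lambda},\qquad\|\zeta_j\|\le CL\alpha,\qquad\|e_j\|\le\frac{CL\alpha\eta}\tau .$$

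Here $\zeta_j=\alpha_j(\xi_j-\tilde\xi_j)/(\alpha\Gamma_{j+1})$ is a martingale difference for the joint history of the two runs. For small $r_0$ we have $\alpha_j\|S\|\le1$. So $Q_j$ is symmetric, $\|Q_j\|\le1$ and $Q_ju=u$.

Before time $\vartheta$, each step increases $\|\delta_j\|^2$ by at most $CL^2\alpha\eta/\tau$ in conditional expectation. There are at most $N$ steps, and $\alpha\sqrt N\le\sqrt{3\alpha\tau}\le2\eta$. Hence

$$\mathbb E\|\delta_\vartheta\|^2\le C+CL^2\eta,\qquad\mathbb E|\langle u,\delta_\vartheta-\delta_{i+1}\rangle|\le CL\big(\alpha\sqrt N+\eta\big)\le CL\eta .$$

Choose $L$ large, and then $\eta<\sigma/8$ small. By Markov's inequality and (10), with probability at least $p_0/2$,

$$\|\delta_\vartheta\|\le L\qquad\text{and}\qquad|\langle u,\delta_\vartheta\rangle|\ge\sigma/4 .$$

If $B\cap\tilde B$ also occurred, then $\vartheta=i+N$. Since $\Gamma_{i+N}\ge e^{\lambda\tau/2}=1/\alpha$, the leaders would then be at least $\sigma/4>2\varrho$ apart, which is impossible. Therefore $\mathbb P(B\cap\tilde B)\le1-p_0/2$, and $\mathbb P(B^c)\ge p_0/4$.

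*Step 3: conclusion.* By Lemma 1(ii) and Doob's inequality,

$$\frac{p_0}4\,\eta D\tau\le\mathbb E\max_{i\le j\le i+N}\|x^j-x^i\|\le2\alpha N\,\mathbb EM_i+C\alpha\sqrt N+C\alpha^2N\le6\tau\,\mathbb EM_i+C\sqrt{\alpha\tau}.$$

Divide by $\tau$ and use $\alpha/\tau\le r$. ∎

Lemma 3 combines this with a bound on the total squared gradient.

**Lemma 3.** *Under Assumptions 1 and 2 and condition (8),*

$$\sum_{j=k}^{k+2n-1}\mathbb E\|V(z_j)\|^2\le Cnr,\qquad\sum_{i=k}^{k+n-1}\mathbb E\,q(z_i)\le Cnr\ell^4 .$$

*Proof.* Expand $\tilde G(\cdot,y^{j+1})$ at $x^j$, and use $\|y^{j+2}-y^{j+1}\|\le Cr\alpha$ and $\alpha\le r$. This gives

$$\mathbb E[G(z_{j+1})\mid\mathcal F_j]\ge G(z_j)+\alpha\|V(z_j)\|^2-Cr\alpha .$$

Summing proves the first bound, because $G$ is bounded and $1/\alpha\le nr$.

Next, $\|V\|\le C\nu$ and Lemma 2 imply

$$q(z_i)\le C\|V(z_i)\|^2+8\ell^4D_i^2\le C\ell^4\big(r+\mathbb E[M_i^2\mid\mathcal F_i]\big).$$

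The discrete Hardy–Littlewood inequality [18] states that, for every nonnegative sequence $(v_j)$,

$$\sum_i\Big(\sup_{N\ge1}\frac1N\sum_{j=i}^{i+N-1}v_j\Big)^2\le C\sum_jv_j^2,$$

with an absolute constant $C$. Apply it pathwise to $v_j=\|V(z_j)\|$ for $k\le j<k+2n$, extended by zero. Together with the first bound, it gives the second. ∎

Lemma 4 converts bounds on block averages into bounds on the last iterate.

**Lemma 4.** *Let $\theta>\omega/2>0$, $0\le u_k\le C$ and $w_k\ge0$. Suppose that*

$$u_{k+1}\le\Big(1-\frac{\theta T}{k+1}\Big)u_k+\frac T{k+1}w_k\qquad(k\ge k_0).$$

*Suppose also that, for each $k\ge\max\{3,T^2\}$, the average of $w_j$ over the block $k\le j<k+\lceil k/T\rceil$ is at most $C\epsilon_k^\omega$. Then $u_K\le C'\epsilon_K^\omega$ for all $K\ge3$, with $C'$ independent of $T$ and $K$.*

*Proof.* Let $k_1=\lceil(k_0+\theta+3)T^2\rceil$. If $K\le k_1$, then $\epsilon_K\ge c$ and the claim is trivial. Otherwise, unrolling from $k_1$ gives

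$$u_K\le C\Big(\frac{k_1}K\Big)^{\theta T}+C\sum_{j=k_1}^{K-1}\frac Tj\Big(\frac jK\Big)^{\theta T}w_j .$$

The first term is at most $C(k_1/K)^{\omega/2}\le C\epsilon_K^\omega$.

Cover the range of the sum by consecutive blocks. The block starting at $k$ lies in $[k,k(1+1/T)]$, so the weights vary on it by a factor bounded independently of $T$. Also $\epsilon_k\le\epsilon_K\sqrt{K/k}$ for $k\le K$. Put $\gamma=\theta T-\omega/2\ge(\theta-\omega/2)T$. The sum is then at most

$$C\epsilon_K^\omega\sum_{1\le j\le K(1+1/T)}\frac Tj\Big(\frac jK\Big)^\gamma\le C\epsilon_K^\omega\,\frac T\gamma\Big(1+\frac2T\Big)^\gamma\le C\epsilon_K^\omega.\qquad∎$$

### A.2 Fast-Follower Proof

#### A.2.1 Proof of Theorem 1

Let $\Delta_k=y^{k+1}-y^*(x^k)$, $W_k=P_{x^k}\bar\nabla f(z_k)$ and $\Lambda_k=F(x^k)+\|y^k-y^*(x^k)\|^2$. We have $\|W_k-\nabla F(x^k)\|\le C\|\Delta_k\|$. By the implicit function theorem, $y^*\circ\Pi$ and $F\circ\Pi$ have bounded Lipschitz derivatives near $X$. Since $\Delta_k$ is bounded, for $k\ge k_0$,

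$$\mathbb E[F(x^{k+1})\mid\mathcal F_k]\le F(x^k)-\alpha_k\langle\nabla F(x^k),W_k\rangle+C\alpha_k^2,$$

$$\mathbb E\big[\|y^{k+1}-y^*(x^{k+1})\|^2\mid\mathcal F_k\big]\le\|\Delta_k\|^2+C\alpha_k\|\Delta_k\|\|W_k\|+C\alpha_k^2 .$$

Add these and apply Young's inequality:

$$\mathbb E\Lambda_{k+1}\le\mathbb EF(x^k)-\tfrac12\alpha_k\mathbb E\|\nabla F(x^k)\|^2+(1+C\alpha_k)\mathbb E\|\Delta_k\|^2+C\alpha_k^2 .$$

By strong convexity, each inner step multiplies the mean squared distance to $y^*(x^k)$ by at most $1-2\mu\beta_k$ and adds at most $C\beta_k^2$. Therefore

$$\mathbb E\|\Delta_k\|^2\le e^{-2\mu T\beta_k}\,\mathbb E\|y^k-y^*(x^k)\|^2+C\beta_k .$$

If $T/\sqrt K$ exceeds a large constant, then $(1+C\alpha_k)e^{-2\mu T\beta_k}\le1-\alpha_k/2$ for $k_0\le k<K$. Hence

$$\tfrac12\alpha_k\,\mathbb E\big[\|\nabla F(x^k)\|^2+\|y^k-y^*(x^k)\|^2\big]\le\mathbb E\Lambda_k-\mathbb E\Lambda_{k+1}+\frac C{k+1}.$$

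Sum over $k$, using $\alpha_k\ge a/\sqrt K$. The sequence $\Lambda_k$ and the first $k_0$ terms are bounded. ∎

### A.3 Slow-Follower Proofs

#### A.3.1 Proof of Theorem 2

Take $\alpha=a/\sqrt{3k+1}$ and $r=C_1T/\sqrt k$, where $C_1=\max\{a,2/a,2b/a\}$. Then $\alpha\le r$ and $r\alpha\ge\max\{1,b\}\,T/k$. If $k\ge k_0$ and $r\le r_0$, condition (8) holds for $k/T\le n\le k$. Lemma 3 gives both claims, since $\ell\le C\log k$.

Otherwise $T/\sqrt k\ge c$, and the claims hold because $V$ and $q$ are bounded. ∎

#### A.3.2 Proof of Theorem 3

Write $\mathcal E(y)=f(y)-F_{\rm mix}$. Assumption 3 gives $G\ge c_0\mathcal E-C_0s$. Insert this in Lemma 1(iv) with $\Psi=\mathcal E$, and use $|\mathcal E(y^{k+1})-\mathcal E(y^k)|\le CT\beta_k$:

$$\mathbb E\mathcal E(y^{k+1})\le(1-c_0T\beta_k)\,\mathbb E\mathcal E(y^k)+CT\beta_k\big(\mathbb Es(z_k)+T\beta_k\big).$$

We have $s\le C\min\{1,q^{1/4}\}$. By Theorem 2 and Jensen's inequality, the block averages of the last bracket are at most $C\min\{1,\epsilon_k\}^{1/4}\le C\epsilon_k^\omega$ for $k\ge\max\{3,T^2\}$. Lemma 4 with $\theta=c_0b$ proves the first claim.

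For the second claim we may assume $K\ge k_0$ and $\epsilon_K\le1$. Assumption 3(a) and $y^*(\pi)\in Y$ imply $f(y_{\rm mix})=F_{\rm mix}$. The first claim and strong convexity then give

$$\mathbb E\|y^k-y_{\rm mix}\|\le C\epsilon_K^{\omega/2}\qquad(K\le k\le2K).$$

By (2),

$$\nabla_yg(x^k,y_{\rm mix})=\frac{k+1}{bT}(y^k-y^{k+1})+\zeta_k+O\big(\|y^k-y_{\rm mix}\|+T/K\big),$$

where the $\zeta_k$ are bounded martingale differences. Average over $K\le k<2K$. Sum the first term by parts, after centering $y^k$ at $y_{\rm mix}$. This yields

$$\mathbb E\Big\|\int\nabla_yg(x,y_{\rm mix})\,\pi_K(dx)\Big\|\le C\max_{K\le k\le2K}\mathbb E\|y^k-y_{\rm mix}\|+\frac C{\sqrt K}+\frac{CT}K\le C\epsilon_K^{\omega/2}.$$

The norm on the left is at least $\mu\|y^*(\pi_K)-y_{\rm mix}\|$. ∎

#### A.3.3 Proof of Theorem 4

Here $f$ is $\mu$-strongly convex and $\nabla f(y_{\rm mix})=0$. On $Y$, the quantities $\mathcal E(y)$, $\nu^2$ and $\|y-y_{\rm mix}\|^2$ therefore agree up to constant factors.

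*Upper bound.* The function $\sqrt{\mathcal E}$ is Lipschitz on $Y$. So $\Psi=\mathcal E^{3/2}$ has the Lipschitz gradient $\frac32\sqrt{\mathcal E}\,\nabla f$. Average (6) with $G^*\ge2\mu\mathcal E$, and use Assumption 3(b) with $s=\nu^{1/2}q^{1/4}$:

$$\langle\nabla\Psi,\nabla_yg\rangle=\tfrac32\sqrt{\mathcal E}\,G\ge\tfrac32\mu\Psi+c\nu^2-C\nu^{3/2}q^{1/4}\ge\tfrac32\mu\Psi+c\,\mathcal E-Cq .$$

The last step is Young's inequality with exponents $4/3$ and $4$. Lemma 1(iv), together with $\|y^{k+1}-y^k\|\le CT\beta_k$, now gives

$$\mathbb E\Psi(y^{k+1})\le\big(1-\tfrac32\mu T\beta_k\big)\mathbb E\Psi(y^k)-cT\beta_k\,\mathbb E\mathcal E(y^k)+CT\beta_k\big(\mathbb Eq(z_k)+T\beta_k\big).\tag{11}$$

First drop the middle term. Theorem 2 and Lemma 4, with $\omega=1$ and $\theta=\frac32\mu b\ge\frac34$, give $\mathbb E\Psi(y^K)\le C\epsilon_K$. Now sum (11) over $K\le k<2K$ and apply Theorem 2 with $n=K$:

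$$\frac{cT}K\sum_{k=K}^{2K-1}\mathbb E\mathcal E(y^k)\le C\epsilon_K+CT\epsilon_K .$$

This is the upper bound.

*Lower bound.* For every $x\in X$,

$$0<\inf F-F_{\rm mix}\le C\|y^*(x)-y_{\rm mix}\|\le\frac C\mu\|\nabla_yg(x,y_{\rm mix})\|.\tag{12}$$

Let $d_k=\mathbb E\|y^k-y_{\rm mix}\|$, and let $\bar d$ be its average over $K\le k<2K$. Put $n=\lceil K^{3/4}/\sqrt T\rceil$, so that $\sqrt K\le n\le2K^{3/4}$.

Fix $K\le k<2K-n$ and write $J_k=\sum_{l=k}^{k+n}d_l$. Since $\|V\|\le C\nu\le C\|y-y_{\rm mix}\|$, Lemma 1(ii) gives

$$\mathbb E\|x^j-x^k\|\le\frac{CJ_k}{\sqrt K}+C\sqrt{\frac nK}\qquad(k\le j<k+n).$$

Also $\mathbb E\|y^{j,t}-y_{\rm mix}\|\le d_j+CT/K$. Let $u$ be the unit vector along $\nabla_yg(x^k,y_{\rm mix})$. Using (12), the Lipschitz continuity of $\nabla_yg$, and $n\ge\sqrt K$, we obtain

$$\begin{aligned}d_k+d_{k+n}&\ge\mathbb E\langle u,y^k-y^{k+n}\rangle=\sum_{j=k}^{k+n-1}\sum_{t<T}\beta_j\,\mathbb E\langle u,\nabla_yg(x^j,y^{j,t})\rangle\\&\ge\frac{nT}K\Big(c-\frac{CJ_k}{\sqrt K}-C\sqrt{\frac nK}-\frac{CT}K\Big).\end{aligned}$$

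For large $K$, the last two terms total at most $c/2$, and there are at least $K/2$ admissible values of $k$. Average over these values. The left side averages to at most $4\bar d$, and $J_k$ averages to at most $2(n+1)\bar d$. Thus

$$4\bar d\ge c\,\frac{nT}K-C\,\frac{n^2T}{K^{3/2}}\,\bar d\ge c\,\frac{\sqrt T}{K^{1/4}}-C\bar d .$$

Hence $\bar d^{\,2}\ge cT/\sqrt K$. Strong convexity and Jensen's inequality finish the proof. ∎

#### A.3.4 Proof of Corollary 1

Let $\Phi(x)=(\cos x,\sin x)$ and

$$f_0(y)=\tfrac32\|y\|^2-\tfrac12y_1y_2-\tfrac74y_1 .$$

Let $\chi$ be smooth, compactly supported and equal to one on the unit disc. With $\phi$ uniform on $\{\pm1\}^2$, set

$$g(x,y)=\tfrac12\|y\|^2+\tfrac12-\chi(y/R)\langle y,\Phi(x)\rangle,\qquad f(y;\phi)=\chi(y/R)\big(f_0(y)+\langle\phi,y\rangle\big).$$

The last term of $g$ has $y$-Hessian $O(1/R)$. So $g$ is $\frac12$-strongly convex in $y$ for a large fixed $R\ge2$. Its second and third derivatives are globally bounded, and each $f(\cdot;\phi)$ is smooth with compact support. Thus Assumptions 3–5 of [1] hold.

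Near the unit disc $Y$ we have $g=\frac12\|y-\Phi(x)\|^2$ and $f=f_0$, so $y^*(x)=\Phi(x)$. The lower-level Polyak ratio equals $1/(2p)\le1$, and the follower therefore stays in $Y$. The sampled hypergradient

$$h_f=\langle\Phi'(x),\nabla f_0(y)+\phi\rangle$$

is bounded, has variance one, and is unbiased for (3). As explained in Section 1, the step sizes equal (4) from a fixed iteration on.

Our Assumptions 1, 2 and 3(a) follow. For 3(b), note that $G(x,y)=\langle\nabla f(y),y\rangle+\nu\cos t$, where $t$ is $x$ minus an angle that depends on $y$. Hence

$$G^*-G=\nu(1-\cos t)\le2\nu\big(|\sin t|+\max\{0,-\cos t\}\big)=2s .$$

The function $f_0$ is strongly convex, and its minimizer $y_{\rm mix}=(3/5,\,1/10)$ lies in the open disc. So $F_{\rm mix}<\min F$, and Theorem 3 gives the first claim. The second claim follows by summing the first bound of Theorem 2 over dyadic blocks.

For the third claim, $F(x)=\frac32-\frac14\sin2x-\frac74\cos x$. Therefore

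$$F'(x)=(\sin x+2)\big(\sin x-\tfrac14\big),\qquad|F'(x)|\ge\big|\sin x-\tfrac14\big| .$$

Put $K'=\lfloor K/2\rfloor$. The average of $\sin x^k$ over $K'\le k<2K'$ is the second coordinate of $y^*(\pi_{K'})$. By Theorem 3, it converges to $1/10$ in mean. Jensen's inequality gives

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E|F'(x^k)|^2\ge\frac12\Big(\frac14-\frac1{10}\Big)^2=\frac9{800}>\frac1{100}.\qquad∎$$
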